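\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prob}{Problem}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\tr}{tr}

\title{\bf A Short Proof of Suboptimality in Distributed
$\mathcal{H}_2$ Control by Dynamic Output Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns a theorem of Jiao, Trentelman and Camlibel on networks of
identical linear agents over a connected undirected graph. For stabilizable and
detectable agents that satisfy the usual orthogonality and normalization
conditions, the theorem turns solutions of two Riccati inequalities into a
synchronizing output feedback protocol with a guaranteed $\mathcal{H}_2$ cost.
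We give a short, self-contained proof of the whole theorem, with one misprint in
its statement corrected. The cost bound comes from applying one elementary
integral inequality twice to the network as a whole. The proof needs neither a
decomposition of the closed loop into auxiliary systems nor the characterization
of the $\mathcal{H}_2$ norm by linear matrix inequalities. An example shows that
the correction is necessary.
\end{abstract}

\section{Introduction}\label{sec_intro}

A protocol for a multi-agent system is usually expected to synchronize the
agents \cite{OSM} and to keep their disagreement small under disturbances. The
second requirement is naturally measured by an $\mathcal{H}_2$ cost. Since each
agent communicates only with its neighbors, minimizing this cost is in general a
non-convex problem, and one settles for protocols whose cost lies below a
prescribed level.

For static relative state feedback, such protocols were obtained in \cite{LDC}
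and \cite{JTC18}. For dynamic output feedback, Jiao, Trentelman and Camlibel
\cite[Theorem~7]{JTC} computed the gains of the observer based protocol of
\cite{TTM} from two Riccati inequalities of the size of one agent. Their proof
has two layers. The first is a separation result for a single system, which
adapts the discrete-time result of \cite{HWS}. It rests on the equivalence of an
$\mathcal{H}_2$ bound with each of two dual systems of linear matrix
inequalities (LMIs). The second layer transforms the network into $N-1$
auxiliary closed loops, shows that their costs add up, and divides the tolerance
among them. Later papers on heterogeneous agents \cite{JTChet}, robust design
\cite{LJC} and containment control \cite{GJLH} also pass to auxiliary systems
and then invoke that separation result or a variant of it. We know of no other
proof of the theorem.

For a single system with optimal gains, it is classical that the $\mathcal{H}_2$
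cost is a filtering term plus a state feedback term, see e.g.\ \cite{DGKF}.
Using a filter Riccati equation to reduce output feedback to state feedback is
also an established idea, see e.g.\ \cite{KR}.

The observation behind the present paper is that this reduction can be read off
directly from the matrices of the controlled network. At the price of one trace
term, the filter inequality lets us replace the disturbance matrix by a matrix
whose columns lie in the subspace where all observers are exact. That subspace
is invariant, and on it the protocol is a static state feedback. This leads to
two contributions.
\begin{enumerate}[1)]
\item We prove \cite[Theorem~7]{JTC} under its original assumptions: identical
stabilizable and detectable agents, a connected undirected weighted graph, and
conditions \eqref{normal} below. Both of its cases are covered, including the
solvability of the control Riccati inequality. Neither of the two layers above
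is used, and the only result taken from control theory is Lyapunov's theorem.
\item We point out that $E^\top E$, printed in the filter inequality of the
arXiv version of that theorem, must read $EE^\top$, as it does in the lemmas
from which the theorem is derived there. Read literally, the printed statement
is false, so it is the corrected statement that we prove.
\end{enumerate}

Section~\ref{sec_prelim} fixes notation and Section~\ref{sec_prob} recalls the
problem. Section~\ref{sec_single} contains the integral inequality, from which
the theorem is derived in Section~\ref{sec_mas}. Section~\ref{sec_ex} gives the
example, and Section~\ref{sec_concl} sums up. Results of \cite{JTC} are numbered
as in its arXiv version.

\section{Preliminaries}\label{sec_prelim}

\subsection{Notation}
All matrices are real, and $\|Z\|^2=\tr(Z^\top Z)$. Inequalities between
symmetric matrices refer to the semidefinite order. We write $I_n$ for the
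identity matrix and $\mathbf{1}_N$ for the vector of ones. The Kronecker product
satisfies $(U\otimes V)(U'\otimes V')=UU'\otimes VV'$ and
$\tr(U\otimes V)=\tr(U)\tr(V)$, and $U\otimes V\ge0$ whenever $U,V\ge0$.

Lyapunov's theorem is used in the following form. If $A$ is Hurwitz and $V>0$,
then $A^\top P+PA+V=0$ has a solution $P>0$. If $AQ+QA^\top<0$ for some $Q>0$,
then $A$ is Hurwitz.

\subsection{Graph Theory}
The agents communicate over a connected, simple, undirected graph with $N\ge2$
nodes and weights $a_{ij}=a_{ji}\ge0$. Its Laplacian is $L=RWR^\top$, where $R$
is an incidence matrix and $W$ is the diagonal matrix of edge weights. The
eigenvalues of $L$ are $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. The
orthogonal projection onto the image of $L$ is
$\Pi=I_N-\frac1N\mathbf{1}_N\mathbf{1}_N^\top$, so that
\begin{equation}\label{Pi}
\Pi L=L\Pi=L,\qquad L\le\lambda_N\Pi,\qquad \tr(\Pi)=N-1 .
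\end{equation}

\section{Problem Formulation}\label{sec_prob}

The setting is that of \cite{JTC}. For $i=1,\dots,N$, agent $i$ obeys
\begin{equation}\label{agents}
\dot x_i=Ax_i+Bu_i+Ed_i,\qquad y_i=C_1x_i+D_1d_i,\qquad z_i=C_2x_i+D_2u_i,
\end{equation}
with state $x_i\in\mathbb{R}^n$, input $u_i\in\mathbb{R}^m$, disturbance
$d_i\in\mathbb{R}^q$, measurement $y_i\in\mathbb{R}^r$ and controlled output
$z_i\in\mathbb{R}^p$. As standing assumptions, $(A,B)$ is stabilizable,
$(C_1,A)$ is detectable, and
\begin{equation}\label{normal}
D_1E^\top=0,\qquad D_1D_1^\top=I_r,\qquad D_2^\top C_2=0,\qquad
D_2^\top D_2=I_m .
\end{equation}
The protocol with gains $F\in\mathbb{R}^{m\times n}$ and
$G\in\mathbb{R}^{n\times r}$ is
\begin{equation}\label{protocol}
\dot w_i=Aw_i+B\sum_{j=1}^Na_{ij}(u_i-u_j)
+G\Big(\sum_{j=1}^Na_{ij}(y_i-y_j)-C_1w_i\Big),\qquad u_i=Fw_i .
\end{equation}
Let $\mathbf{x},\mathbf{w},\mathbf{d},\mathbf{z}$ be the stacked vectors.
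Disagreement is measured by
$\boldsymbol{\zeta}=(W^{1/2}R^\top\otimes I_p)\mathbf{z}$. The controlled
network has state $(\mathbf{x},\mathbf{w})$, input $\mathbf{d}$ and output
$\boldsymbol{\zeta}$, and its system matrices are
\begin{gather*}
A_e=\begin{pmatrix}I_N\otimes A&I_N\otimes BF\\
L\otimes GC_1&I_N\otimes(A-GC_1)+L\otimes BF\end{pmatrix},\qquad
E_e=\begin{pmatrix}I_N\otimes E\\ L\otimes GD_1\end{pmatrix},\\
C_e=\begin{pmatrix}W^{1/2}R^\top\otimes C_2&
W^{1/2}R^\top\otimes D_2F\end{pmatrix}.
\end{gather*}
Its $\mathcal{H}_2$ cost is
\[
J(F,G)=\int_0^\infty\|C_ee^{A_et}E_e\|^2\,dt .
\]

\begin{defn}
The protocol \eqref{protocol} synchronizes the network if every solution with
$\mathbf{d}=0$ satisfies $x_i(t)-x_j(t)\to0$ and $w_i(t)-w_j(t)\to0$ as
$t\to\infty$, for all $i,j$.
\end{defn}

\begin{prob}\label{prob1}
Given $\gamma>0$, find $F$ and $G$ for which \eqref{protocol} synchronizes the
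network and $J(F,G)<\gamma$.
\end{prob}

\section{An $\mathcal{H}_2$ Bound for Linear Systems}\label{sec_single}

Our only tool for estimating the cost is a standard dissipation argument
\cite{Willems}. It requires neither stability nor an invertible $X$, so it can
be applied to a network whose synchronized motion is unstable.

\begin{lem}\label{lem_int}
Let $X\ge0$ satisfy $\bar AX+X\bar A^\top+\bar E\bar E^\top\le HH^\top$. Then,
for every $\bar C$ of compatible size,
\[
\int_0^\infty\|\bar Ce^{\bar At}\bar E\|^2\,dt\le
\tr(\bar CX\bar C^\top)+\int_0^\infty\|\bar Ce^{\bar At}H\|^2\,dt ,
\]
where the integrals take values in $[0,\infty]$.
\end{lem}

\begin{proof}
For $Z(t)=\bar Ce^{\bar At}$ we have
\[
\frac{d}{dt}\tr(ZXZ^\top)=\tr\big(Z(\bar AX+X\bar A^\top)Z^\top\big)
\le\|ZH\|^2-\|Z\bar E\|^2 .
\]
Integrate over $[0,T]$, use $\tr(Z(T)XZ(T)^\top)\ge0$, and let $T\to\infty$.
\end{proof}

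\section{Suboptimal Distributed $\mathcal{H}_2$ Control of the Network}
\label{sec_mas}

The observer states $\mathbf{w}$ estimate $(L\otimes I_n)\mathbf{x}$. All
estimates are exact on the image of the matrix $S$ below. Define
\[
S=\begin{pmatrix}I_N\otimes I_n\\ L\otimes I_n\end{pmatrix},\qquad
\begin{aligned}
A_F&=I_N\otimes A+L\otimes BF,\\
C_F&=W^{1/2}R^\top\otimes C_2+W^{1/2}R^\top L\otimes D_2F .
\end{aligned}
\]
The pair $(A_F,C_F)$ describes the agents under the static feedback
$u_i=F\sum_ja_{ij}(x_i-x_j)$. Block multiplication gives $A_eS=SA_F$ and
$C_eS=C_F$. Hence
\begin{equation}\label{inv}
C_ee^{A_et}S=C_Fe^{A_Ft}.
\end{equation}
We first bound $J(F,G)$ in terms of this static network.

\begin{lem}\label{lem_red}
Let $Q>0$ satisfy
\begin{equation}\label{ricQ}
AQ+QA^\top-QC_1^\top C_1Q+EE^\top<0,
\end{equation}
and let $G=QC_1^\top$. Then, for every $F$,
\begin{equation}\label{red}
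J(F,G)\le\tr(L)\tr(C_2QC_2^\top)
+\int_0^\infty\|C_Fe^{A_Ft}(I_N\otimes G)\|^2\,dt .
\end{equation}
\end{lem}

\begin{proof}
Take
\[
X=\begin{pmatrix}I_N\otimes Q&0\\0&0\end{pmatrix},\qquad
H=S(I_N\otimes G)=\begin{pmatrix}I_N\otimes G\\ L\otimes G\end{pmatrix}.
\]
From $C_1Q=G^\top$, $D_1E^\top=0$ and $D_1D_1^\top=I_r$ we get
\begin{equation}\label{key}
A_eX+XA_e^\top+E_eE_e^\top=
\begin{pmatrix}I_N\otimes(AQ+QA^\top+EE^\top)&L^\top\otimes GG^\top\\
L\otimes GG^\top&LL^\top\otimes GG^\top\end{pmatrix}\le HH^\top .
\end{equation}
Indeed, the two sides of the inequality differ only in the upper left block, and
\eqref{ricQ} says that $AQ+QA^\top+EE^\top<GG^\top$. Apply Lemma~\ref{lem_int}
to $(\bar A,\bar E,\bar C)=(A_e,E_e,C_e)$. This gives \eqref{red}, because
$\tr(C_eXC_e^\top)=\tr(RWR^\top)\tr(C_2QC_2^\top)$ and, by \eqref{inv},
$C_ee^{A_et}H=C_Fe^{A_Ft}(I_N\otimes G)$.
\end{proof}

We can now prove the solution of Problem~\ref{prob1} given in
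\cite[Theorem~7]{JTC}. Its cases (i) and (ii) correspond to the two values of
$\mu$ below.

\begin{thm}\label{main}
Under the standing assumptions of Sections~\ref{sec_prelim} and~\ref{sec_prob},
let $Q>0$ satisfy \eqref{ricQ}, let $0<c<2/\lambda_N^2$, and put
\[
\mu=\begin{cases}
\lambda_N&\text{if }c\ge2/(\lambda_2^2+\lambda_2\lambda_N+\lambda_N^2),\\
\lambda_2&\text{otherwise.}
\end{cases}
\]
Then the Riccati inequality
\begin{equation}\label{ricP}
A^\top P+PA+(c^2\mu^3-2c\mu)PBB^\top P+\lambda_NC_2^\top C_2<0
\end{equation}
has a solution $P>0$. For every such $P$, the protocol \eqref{protocol} with
$F=-cB^\top P$ and $G=QC_1^\top$ synchronizes the network, and
\begin{equation}\label{bound}
J(F,G)\le(N-1)\tr(C_1QPQC_1^\top)+\tr(L)\tr(C_2QC_2^\top).
\end{equation}
In particular, $J(F,G)<\gamma$ whenever
\begin{equation}\label{gamma}
\tr(C_1QPQC_1^\top)+\lambda_N\tr(C_2QC_2^\top)<\frac{\gamma}{N-1}.
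\end{equation}
\end{thm}

\begin{proof}
Write $M$ for the left-hand side of \eqref{ricP}, and let
$f(\lambda)=2c\lambda-c^2\lambda^3$ and $\beta=f(\mu)$. The function $f$ is
positive and concave on $(0,\lambda_N]$, and
\[
f(\lambda_N)-f(\lambda_2)=c(\lambda_N-\lambda_2)
\big(2-c(\lambda_2^2+\lambda_2\lambda_N+\lambda_N^2)\big).
\]
So $\beta>0$ is the minimum of $f$ on $[\lambda_2,\lambda_N]$. Since $L$ is
symmetric and $f(0)=0$, it follows that
\begin{equation}\label{fL}
2cL-c^2L^3\ge\beta\Pi .
\end{equation}

\emph{Existence of $P$.} Choose $F_0$ such that $A+BF_0$ is Hurwitz, and let
$P>0$ solve
\[
(A+BF_0)^\top P+P(A+BF_0)+\beta^{-1}F_0^\top F_0
+\lambda_NC_2^\top C_2+I_n=0 .
\]
Then $M=-I_n-\beta^{-1}(F_0+\beta B^\top P)^\top(F_0+\beta B^\top P)<0$.

\emph{Cost.} Now let $P>0$ be any solution of \eqref{ricP}, and put
$Y=\Pi\otimes P\ge0$. By \eqref{normal},
$C_F^\top C_F=L\otimes C_2^\top C_2+L^3\otimes F^\top F$. Using
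$F=-cB^\top P$, \eqref{Pi} and \eqref{fL}, we find
\begin{equation}\label{lyapY}
\begin{aligned}
&A_F^\top Y+YA_F+C_F^\top C_F\\
&\quad=\Pi\otimes(A^\top P+PA)-(2cL-c^2L^3)\otimes PBB^\top P
+L\otimes C_2^\top C_2\ \le\ \Pi\otimes M\ \le\ 0 .
\end{aligned}
\end{equation}
Apply Lemma~\ref{lem_int} to
$(\bar A,\bar E,\bar C)=(A_F^\top,C_F^\top,I_N\otimes G^\top)$, with $X=Y$ and
$H=0$. As transposition preserves the norm, the integral in \eqref{red} is at
most $\tr(\Pi\otimes G^\top PG)=(N-1)\tr(C_1QPQC_1^\top)$. This proves
\eqref{bound}. Since $\tr(L)\le(N-1)\lambda_N$, condition \eqref{gamma} then
gives $J(F,G)<\gamma$.

\emph{Synchronization.} Let $\mathbf{d}=0$ and
$\mathbf{e}=\mathbf{w}-(L\otimes I_n)\mathbf{x}$. Then
\[
\dot{\mathbf{e}}=\big(I_N\otimes(A-GC_1)\big)\mathbf{e},\qquad
\dot{\mathbf{x}}=A_F\mathbf{x}+(I_N\otimes BF)\mathbf{e}.
\]
By \eqref{ricQ}, $(A-GC_1)Q+Q(A-GC_1)^\top=AQ+QA^\top-2GG^\top<0$, so
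$\mathbf{e}$ decays exponentially. Choose $\varepsilon>0$ with
$M\le-2\varepsilon P$. Then \eqref{lyapY} gives
$A_F^\top Y+YA_F\le-2\varepsilon Y$, and therefore
$\|Y^{1/2}e^{A_Ft}\|\le e^{-\varepsilon t}\|Y^{1/2}\|$ for $t\ge0$. Hence
\[
Y^{1/2}\mathbf{x}(t)=Y^{1/2}e^{A_Ft}\mathbf{x}(0)
+\int_0^tY^{1/2}e^{A_F(t-s)}(I_N\otimes BF)\mathbf{e}(s)\,ds\ \to\ 0 .
\]
As $Y^{1/2}=\Pi\otimes P^{1/2}$, this means that $x_i-x_j\to0$ for all $i,j$.
Consequently $\mathbf{w}=\mathbf{e}+(L\otimes I_n)\mathbf{x}\to0$ as well.
\end{proof}

\begin{rem}
The proof of \cite[Lemma~3]{JTC} uses a positive definite matrix
$\mathrm{blockdiag}(\Delta,Q)$ in observer and error coordinates, where $\Delta$
is obtained from $P$ by LMI duality. One such matrix is needed for each nonzero
Laplacian eigenvalue. The matrix $X$ in Lemma~\ref{lem_red} corresponds to the
choice $\Delta=0$, which does not depend on the eigenvalue. This choice leaves
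the remainder $HH^\top$ in \eqref{key}, and \eqref{inv} converts that remainder
into a state feedback cost which $P$ bounds directly. This is why the duality,
the auxiliary systems and the division of $\gamma$ can all be dispensed with.

The other ingredients are not new. The cubic $f$ and the threshold for $c$ come
from \cite{JTC18}, the observer error $\mathbf{e}$ is that of \cite{TTM,JTC},
and $\mathbf{x}^\top Y\mathbf{x}$ is a disagreement function of the kind used in
\cite{OSM}. The factor $\tr(L)$ in \eqref{bound} can also be obtained from
\cite[Lemma~6]{JTC}.
\end{rem}

\begin{rem}
No spectral information enters Lemma~\ref{lem_red}. Relations \eqref{inv} and
\eqref{key} hold as written for any $N\times N$ matrix $L$ in the protocol,
including a non-diagonalizable one. The choice of $F$ in Theorem~\ref{main} does
rely on the symmetry of $L$, and we make no claim about design for directed
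graphs.
\end{rem}

\section{Example}\label{sec_ex}

The following example shows that $EE^\top$ in \eqref{ricQ} cannot be replaced by
$E^\top E$, even when the two have the same size. Take two agents joined by an
edge of weight one, so that $\lambda_2=\lambda_N=\tr(L)=2$. Let $n=2$, $m=r=1$,
$A=-I_2$, $B=0$, $C_1=0$, and
\[
E=\begin{pmatrix}0&0\\1&0\end{pmatrix},\qquad
D_1=\begin{pmatrix}0&1\end{pmatrix},\qquad
C_2=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad
D_2=\begin{pmatrix}0\\1\end{pmatrix}.
\]
All standing assumptions hold, and $P=2I_2$ solves \eqref{ricP} for every
admissible $c$. Both gains vanish, so
\[
J(F,G)=\tr(L)\,\|C_2E\|^2\int_0^\infty e^{-2t}\,dt=1 .
\]
For $Q=\mathrm{diag}(1,\theta)$ with $\theta>0$, the left-hand side of
\eqref{gamma} equals $2\theta$. With $E^\top E$ in \eqref{ricQ}, every
$\theta>0$ would be allowed, and $\theta=\frac14$, $\gamma=\frac34$ would give
the false conclusion $1<\frac34$. With $EE^\top$, inequality \eqref{ricQ} holds
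exactly when $\theta>\frac12$. The bound \eqref{bound} then reads
$J(F,G)\le2\theta$, and it becomes tight as $\theta$ decreases to $\frac12$.

\section{Conclusion}\label{sec_concl}

We have given a direct proof of the design theorem of \cite{JTC}, in its
corrected form, for identical stabilizable and detectable agents that satisfy
\eqref{normal} and communicate over a connected undirected graph. Each Riccati
inequality yields one matrix inequality for the whole network, namely
\eqref{key} and \eqref{lyapY}. Integrating the first reduces output feedback to
state feedback, and integrating the second bounds the remaining cost.
Synchronization follows from the strictness of the same two Riccati
inequalities.

\end{document}
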